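\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Dimension-Free Reductions of the Projection Problem in Weighted Average Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best tapered moving average window for a signal of length $2K+1$ is given by the projection of the origin onto the convex hull of $K$ points. We show that a number of points independent of the signal and of its length suffices for any prescribed relative accuracy. Keeping the first $M$ points multiplies the loss, in the worst case, by $1+\frac{2}{\pi M}(\log M-\log\log M+O(1))$. For $M\geq2000$, we determine this factor exactly in terms of Landau's constants. For the best $s$ points, the worst-case factor is $1+\Theta(s^{-3})$. Consequently, a window of any fixed relative accuracy can be computed in linear time.
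\end{abstract}

\section{Introduction}

Smoothing separates the persistent behavior of a dataset from its fluctuations, and is a routine step in data analysis and signal processing \cite{simonoff}. Its most common form is the weighted moving average, in which each sample is replaced by a convex combination of its neighbors. Two features of the weight window govern the cost of such a smoother. Its length determines the delay and the memory. The number of its distinct weights determines how many running sums are needed to apply it.

The window can be learned from the data. For a weighted cross error, Gokcesu and Gokcesu showed that a rectangle is optimal among tapered windows \cite{rect}. For the squared error of estimating each sample from its neighbors, they showed in \cite{source} that the best tapered window for $N=2K+1$ samples is obtained by projecting the origin onto the convex hull of $K$ points, one for each rectangle. This formulation grows with the signal, and it does not say whether a good window can be short or simple.

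General results on projection do not settle these questions. Wolfe's method \cite{wolfe} can take exponential time on general polytopes \cite{deloera,disser}. The coresets of G\"artner and Jaggi \cite{gartner} reach relative error $\varepsilon$ with $O(E/\varepsilon)$ points, where $E$ is the squared ratio of the diameter of the polytope to its distance from the origin. In the frequency domain, our problem becomes a nonnegative least squares problem with a nonnegative $K\times K$ matrix, for which the method of Diakonikolas et al.\ \cite{nnls} takes $O(N^2(\log N+\varepsilon^{-1/2}))$ operations.

Extremal polynomials offer another route. Kravitz and Steinerberger \cite{kravitz} used them to find the smoothest averages of a given length. Coefficient problems for nonnegative trigonometric polynomials go back to Fej\'er and Sz\'asz \cite{szasz,dimitrov}, and Blaschke products are known to govern problems with prescribed leading coefficients \cite{peherstorfer}. We borrow from this theory the polynomial and the Blaschke product with which Landau bounded the partial sums of bounded power series \cite{landau}.

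In this work, we strengthen the projection theorem of \cite{source} by removing its dependence on $K$. To come within a factor $1+\varepsilon$ of the optimal loss for every signal, we show that
\begin{itemize}
\item the first $(2/\pi+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ points are sufficient and necessary (Theorem~\ref{thm:short}, which also gives the exact worst-case factor);
\item $\Theta(\varepsilon^{-1/3})$ points are sufficient and necessary if they may depend on the signal (Theorem~\ref{thm:sparse});
\item $O(N\log(1/\varepsilon)+\varepsilon^{-2}\log^{5/2}(1/\varepsilon))$ arithmetic operations are sufficient (Theorem~\ref{thm:alg}).
\end{itemize}

\section{Preliminaries}
\subsection{Problem Definition}

Let $\bs{y}$ be a nonconstant real signal of length $N=2K+1$, extended cyclically. Let $\W_M$ be the set of windows $\bs{w}=\{w_k\}_{k\in\mathbb{Z}}$ that sum to $1$, vanish for $|k|>M$, and satisfy
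\begin{align*}
w_0=0,\quad w_k=w_{-k},\quad w_1\geq\dots\geq w_M\geq0.
\end{align*}
Its vertices are the rectangles $\bs{v}_1,\dots,\bs{v}_M$, where $\bs{v}_i$ has weight $1/(2i)$ on $1\leq|k|\leq i$. Indeed, $\bs{w}=\sum_ip_i\bs{v}_i$ with $p_i=2i(w_i-w_{i+1})$. We call $\bs{w}$ \emph{$s$-sparse} if at most $s$ of the $p_i$ are nonzero. For $M\leq K$, let
\begin{align*}
L(\bs{w})&=\sum_{n=1}^N\Big(y_n-\sum_kw_ky_{n+k}\Big)^2,\\
L_M&=\min_{\bs{w}\in\W_M}L(\bs{w}),\qquad L_*=L_K.
\end{align*}
The main theorem of \cite{source} identifies $L_*$ with the squared distance from the origin to the convex hull of $K$ points. The same distance for the first $M$ of these points is $L_M$.

\begin{definition}
The worst-case factors for short and for sparse windows are
\begin{align*}
\rho_M&=\sup_{K\geq M,\ \bs{y}}\frac{L_M}{L_*},&
\sigma_s&=\sup_{K,\ \bs{y}}\ \min_{\substack{\bs{w}\in\W_K\\ s\text{-sparse}}}\frac{L(\bs{w})}{L_*}.
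\end{align*}
\end{definition}

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\sinc x=(\sin x)/x$ and $q(x)=\min(1,x^2)$.

\subsection{Frequency Responses}

The residual of a window has the frequency response
\begin{align*}
g_{\bs{w}}(\theta)=2\sum_{k\geq1}w_k(1-\cos k\theta).
\end{align*}
This cosine polynomial has constant term $1$, and $0<g_{\bs{w}}\leq2$ on $(0,\pi]$. We abbreviate $g_{\bs{v}_i}$ to $g_i$. Let $\theta_j=2\pi j/N$ and $S_j=\frac2N|\sum_ny_ne^{-\mathrm{i}n\theta_j}|^2$. Parseval's identity gives
\begin{align}
L(\bs{w})=\sum_{j=1}^KS_j\,g_{\bs{w}}(\theta_j)^2=:\|g_{\bs{w}}\|^2,\label{eq:parseval}
\end{align}
so $L_*>0$. We write $\langle\cdot,\cdot\rangle$ for the associated bilinear form. Every nonzero, nonnegative spectrum $\{S_j\}_{j=1}^K$ occurs, as the signal $y_n=\sum_j\sqrt{2S_j/N}\cos n\theta_j$ shows.

If $a_1\geq\dots\geq a_M\geq0$ have sum $a>0$, then $w_{\pm k}=a_k/(2a)$ defines a window in $\W_M$ with
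\begin{align}
\sum_{k=1}^Ma_k(1-\cos k\theta)=a\,g_{\bs{w}}(\theta).\label{eq:cone}
\end{align}

\begin{proposition}\label{prop:basic}
Let $0<\theta\leq\pi$, $u=\theta/2$ and $f_i=1-g_i$. Then
\begin{align}
f_i(\theta)&\leq\frac{1-\sin u}{2i\sin u}\leq\frac1{i\theta},\qquad |f_i(\theta)|\leq\frac{\pi}{i\theta},\label{eq:env}\\
f_i(\theta)&\leq\sinc(i\theta)\quad\text{if }i\theta\leq\pi,\label{eq:sinc}\\
g_i(\theta)&\geq q(i\theta)/7.\label{eq:q}
\end{align}
\begin{proof}
We have
\begin{align*}
f_i(\theta)=\frac1i\sum_{k=1}^i\cos k\theta=\frac1{2i}\left(\frac{\sin((2i+1)u)}{\sin u}-1\right).
\end{align*}
This gives \eqref{eq:env}, because $\sin u\geq u-u^3/6\geq u/(1+u)$ and $\sin u\geq\theta/\pi$. If $i\theta\leq\pi$, then $\cos t\theta$ decreases for $t\in[0,i]$, and comparing the sum with an integral gives \eqref{eq:sinc}. Finally, $1-\sinc x\geq x^2/7$ on $[0,1]$, and $\sinc$ decreases on $[0,\pi]$. So \eqref{eq:q} follows from \eqref{eq:sinc} if $i\theta\leq\pi$, and from \eqref{eq:env} otherwise.
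\end{proof}
\end{proposition}

\subsection{Landau's Constants}

\begin{definition}
Let $c_k=4^{-k}\binom{2k}{k}$ and $H_n=\sum_{m=1}^n1/m$. We set
\begin{align*}
A_d(z)&=\sum_{k=0}^{d-1}c_kz^k,& G_d&=\sum_{k=0}^{d-1}c_k^2,\\
\gamma_M&=\max_{1\leq d\leq M+1}\frac{G_d}{M+d},& \beta_M&=\frac{4+H_{M+1}}{5(M+1)},
\end{align*}
and $\eta_M=\max(\gamma_M,\beta_M)<1$.
\end{definition}

The $c_k$ decrease strictly from $c_0=1$. They are the Taylor coefficients of $(1-z)^{-1/2}$, and hence
\begin{align}
A_d(z)^2=(1-z)^{-1}+O(z^d).\label{eq:square}
\end{align}
The $G_d$ are Landau's constants, indexed by the number of terms. Brutman \cite{brutman} proved that, for all $d\geq1$,
\begin{align}
1\leq G_d-\pi^{-1}\log d<1.0663.\label{eq:brutman}
\end{align}

\begin{proposition}\label{prop:const}
We have $\eta_M\leq C\log(2M)/M$ for all $M$, and $\eta_M=\gamma_M$ for $M\geq2000$. As $M\to\infty$,
\begin{align*}
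\gamma_M=\frac{\log M-\log\log M+O(1)}{\pi M}.
\end{align*}
\begin{proof}
The first claim is immediate from \eqref{eq:brutman}. Let $n=M+1\geq2001$ and $d=\lceil n/8\rceil$, so that $M+d\leq9n/8$. Then
\begin{align*}
n\gamma_M&\geq\tfrac89\big(1+\pi^{-1}\log(n/8)\big)\geq0.3+0.2829\log n,\\
n\beta_M&\leq0.92+0.2\log n,
\end{align*}
where we used $H_n\leq\log n+0.6$. The second claim follows from $\log n>7.6$.

The choice $d=\lceil M/\log M\rceil$ gives the asymptotic lower bound. For the upper bound, write $d=xM/\log M$ and $\ell=\log M-\log\log M+4\geq\frac12\log M$. Then
\begin{align*}
\pi G_d\leq\ell+\log x\leq\ell+x/2\leq\ell\,(M+d)/M,
\end{align*}
so $\gamma_M\leq\ell/(\pi M)$.
\end{proof}
\end{proposition}

\section{Reduction to Short Windows}
\subsection{Replacing a Rectangle}

We replace each long rectangle by a short window whose residual is almost as small at every frequency. Rectangles up to about twice the allowed length are treated with Landau's polynomial.

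\begin{lemma}\label{lem:near}
Let $i=M+d$ with $1\leq d\leq M+1$. There is $\bs{w}\in\W_M$ such that $g_i\geq(1-G_d/i)\,g_{\bs{w}}$ everywhere.
\begin{proof}
With $z=e^{\mathrm{i}\theta}$, write
\begin{align*}
A_d(z)^2=\sum_{j\geq0}e_jz^j,\quad |A_d(z)|^2=G_d+2\sum_{k\geq1}\tau_k\cos k\theta.
\end{align*}
The sequence $\tau_k=\sum_{j=0}^{d-1-k}c_jc_{j+k}$ is nonincreasing and vanishes for $k\geq d$. By \eqref{eq:square}, $e_j=1$ for $j<d$. For $j\geq d-1$, we have $e_j=\sum_{k=j-d+1}^{d-1}c_kc_{j-k}$. Thus $e_j$ is also nonincreasing, and it vanishes for $j\geq i$, since $2d-2<i$. The polynomial
\begin{align*}
P(\theta)=|A_d(z)|^2-\operatorname{Re}\big(z^{-i}A_d(z)^2\big)
\end{align*}
is nonnegative, has constant term $G_d$, and satisfies $P(0)=0$. Therefore,
\begin{align*}
ig_i-P=\sum_{k=1}^ia_k(1-\cos k\theta),\quad a_k=1-e_{i-k}+2\tau_k.
\end{align*}
The $a_k$ are nonnegative and nonincreasing. If $k>M$, then $i-k<d$ and $k\geq d$, so $a_k=0$. Comparing constant terms gives $\sum_ka_k=i-G_d>0$. By \eqref{eq:cone}, $ig_i-P=(i-G_d)g_{\bs{w}}$ for some $\bs{w}\in\W_M$.
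\end{proof}
\end{lemma}

A single mixture of Fej\'er kernels handles all longer rectangles.

\begin{lemma}\label{lem:far}
There is $\bs{w}\in\W_M$ such that $g_i\geq(1-\beta_M)g_{\bs{w}}$ everywhere, for all $i\geq2M+2$.
\begin{proof}
Let $n=M+1$, $u=\theta/2\in(0,\pi/2]$ and $x=nu$. Define
\begin{align*}
F_m&=\frac{\sin^2mu}{m^2\sin^2u}=\sum_{|k|<m}\frac{m-|k|}{m^2}\cos k\theta,\\
\phi&=\frac45F_n+\frac1{5n}\sum_{m=1}^nF_m.
\end{align*}
Then $\phi$ has degree $M$, constant term $\beta_M$, and nonnegative coefficients that decrease with $|k|$. Since $\phi(0)=1$, \eqref{eq:cone} gives $1-\phi=(1-\beta_M)g_{\bs{w}}$ with $\bs{w}\in\W_M$. It remains to prove $\phi\geq f_i$ for $i\geq2n$. By \eqref{eq:env},
\begin{align*}
f_i\leq E:=\frac{1-\sin u}{4n\sin u}\leq\frac1{4x}.
\end{align*}

First, let $x\leq2$. Every $F_m$ with $m\leq n$ is at least $\sinc^2x$, and hence so is $\phi$. If $x\geq\pi/4$, then $\sin^2x\geq1/2\geq x/4$, so $\phi\geq1/(4x)$. If $x<\pi/4$ and $i\theta\geq\pi$, then $f_i\leq1/\pi<8/\pi^2\leq\phi$. If $x<\pi/4$ and $i\theta<\pi$, then $i\theta\geq2x$ and \eqref{eq:sinc} give
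\begin{align*}
f_i\leq\sinc2x=\sinc x\cos x\leq\sinc^2x\leq\phi.
\end{align*}

Next, let $x>2$. From $\sin u\leq u$, we get $F_n\geq4E\sin^2x/x$. The series $\sum_{m\geq1}m^{-2}\sin^2mu$ equals $u(\pi-u)/2$, and its terms with $m>n$ sum to at most $1/n=u/x$. Since $u\leq\frac\pi2\sin u\leq(\pi-2/x)\sin u$, we obtain
\begin{align*}
\frac1n\sum_{m=1}^nF_m\geq\frac{u(\pi-2/x-u)}{2n\sin^2u}\geq\Big(2\pi-\frac4x\Big)E.
\end{align*}
Thus $\phi\geq E\,(16\sin^2x+2\pi x-4)/(5x)$, and it suffices that
\begin{align*}
16\sin^2x+(2\pi-5)x\geq4.
\end{align*}
For $x\leq5\pi/6$, the first term is at least $4$. For $x\geq\pi$, the second term exceeds $4.03$. For $x=\pi-t$ with $0\leq t\leq\pi/6$, we use $\sin t\geq3t/\pi$. The left side is then at least $14.5t^2-1.29t+4.03$, which exceeds $4$ because $1.29^2<4\cdot14.5\cdot0.03$.
\end{proof}
\end{lemma}

By the two lemmas, for every $i\geq1$ there is $\tilde{\bs{v}}_i\in\W_M$ with
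\begin{align}
g_i\geq(1-\eta_M)\,g_{\tilde{\bs{v}}_i},\label{eq:dom}
\end{align}
where we take $\tilde{\bs{v}}_i=\bs{v}_i$ for $i\leq M$. These windows do not depend on the signal.

\subsection{The Worst-Case Factor}

We now show that Lemma~\ref{lem:near} cannot be improved. The next inequality is of classical type, and its proof uses Landau's extremal function \cite{landau}.

\begin{lemma}\label{lem:dual}
Let $1\leq d\leq M+1$. Let $P$ be a nonnegative cosine polynomial of degree $M+d$ in which $\cos k\theta$ has coefficient $-1$ for $M<k\leq M+d$. Then its constant term $P_0$ is at least $G_d$.
\begin{proof}
The polynomial $1-(1-z)A_d(z)$ is a convex combination of $z,\dots,z^d$ with positive weights. In the closed unit disc, it therefore equals $1$ only at $z=1$. Since $A_d(1)>0$, $A_d$ has no zero in that disc. Hence
\begin{align*}
B(z)=\frac{z^{d-1}A_d(1/z)}{A_d(z)}=\sum_{k\geq0}b_kz^k
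\end{align*}
is analytic there, with $|B|=1$ on the circle. By \eqref{eq:square}, $\sum_{k<d}b_k$ is the coefficient of $z^{d-1}$ in $BA_d^2=z^{d-1}A_d(1/z)A_d(z)$, which is $G_d$.

For $0<r<1$ and $z=e^{\mathrm{i}\theta}$, let $\psi=rz^{M+1}B(z)$. Then
\begin{align*}
\operatorname{Re}\frac{1+\psi}{1-\psi}=1+2\operatorname{Re}\sum_{m\geq1}\psi^m\geq0.
\end{align*}
We multiply by $P$ and average over the circle. The terms with $m\geq2$ contribute nothing, since their frequencies are at least $2M+2>M+d$. This leaves $P_0-r\sum_{k<d}b_k\geq0$, and we let $r\to1$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:short}
For every $M\geq1$,
\begin{align*}
(1-\gamma_M)^{-2}\leq\rho_M\leq(1-\eta_M)^{-2}.
\end{align*}
Moreover, $\rho_1=4$, and for every $M\geq2000$,
\begin{align*}
\rho_M=\Big(1-\max_{1\leq d\leq M+1}\frac{G_d}{M+d}\Big)^{-2}.
\end{align*}
In particular, $\rho_M=1+\frac{2}{\pi M}(\log M-\log\log M+O(1))$.
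\begin{proof}
Let $\bs{w}=\sum_ip_i\bs{v}_i$ be optimal in $\W_K$, and let $\tilde{\bs{w}}=\sum_ip_i\tilde{\bs{v}}_i\in\W_M$. By \eqref{eq:dom}, $0\leq(1-\eta_M)g_{\tilde{\bs{w}}}\leq g_{\bs{w}}$. The upper bound follows from \eqref{eq:parseval}.

For the lower bound, fix $i=M+d$ with $1\leq d\leq M+1$. For $K\geq i$, let
\begin{align*}
t_K=\min_{\bs{w}\in\W_M}\max_{1\leq j\leq K}\frac{g_{\bs{w}}(\theta_j)}{g_i(\theta_j)}.
\end{align*}
The minimax theorem for matrix games gives a probability vector $\bs{\lambda}$ with $\sum_j\lambda_jg_{\bs{w}}(\theta_j)/g_i(\theta_j)\geq t_K$ for all $\bs{w}\in\W_M$. Take a signal with $S_j=\lambda_j/g_i(\theta_j)^2$. Then $L_*\leq L(\bs{v}_i)=1$, while $L_M\geq t_K^2$ by Jensen's inequality. Hence $t_K\leq t:=\sqrt{\rho_M}$ for all $K\geq i$.

The set $\W_M$ is compact, and the frequencies $\theta_j$ become dense in $[0,\pi]$ as $K\to\infty$. So some $\bs{w}\in\W_M$ satisfies $g_{\bs{w}}\leq tg_i$ everywhere. Lemma~\ref{lem:dual}, applied to $P=i(g_i-g_{\bs{w}}/t)$, gives $i(1-1/t)\geq G_d$. Maximizing over $d$ proves the lower bound.

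Since $\gamma_1=1/2$, we have $\rho_1\geq4$. For the converse, it suffices to show $g_i\geq g_1/2=\sin^2u$ for all $i$. If $2i\sin u\geq1$, then \eqref{eq:env} gives $g_i\geq\sin u$. Otherwise $i\theta<\pi/2$, and so $g_i\geq g_1$. The remaining claims follow from Proposition~\ref{prop:const}.
\end{proof}
\end{theorem}

For $2\leq M<2000$, we claim only the two explicit bounds.

\section{Reduction to Sparse Windows}
\subsection{Stratified Rounding}

To reduce the number of rectangles, we use Maurey's sampling argument \cite{pisier} in its stratified form \cite{makovoz,siegel}. Sampling every dyadic range of lengths equally would lose logarithmic factors. The following consequence of \eqref{eq:dom} allows us to spend fewer samples on the long rectangles.

\begin{lemma}\label{lem:low}
For $\bs{w}=\sum_ip_i\bs{v}_i\in\W_K$ and $R\geq1$, let
\begin{align*}
h_R(\theta)=\min\Big(1,\frac1{R\theta}\Big)\sum_{i\geq R}p_ig_i(\theta).
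\end{align*}
Then $\|h_R\|^2\leq4(L(\bs{w})-L_*)+CR^{-1/3}L(\bs{w})$.
\begin{proof}
Since $0\leq h_R\leq g_{\bs{w}}$, and $h_R=0$ for $R>K$, we may assume $9\leq R\leq K$. Let $M=\lfloor\sqrt R\rfloor$, so that $3M\leq R$. With $\tilde{\bs{w}}=\sum_ip_i\tilde{\bs{v}}_i\in\W_M$, we have $g_{\bs{w}}=(1-\eta_M)g_{\tilde{\bs{w}}}+P$, where
\begin{align*}
P=\sum_ip_i\big(g_i-(1-\eta_M)g_{\tilde{\bs{v}}_i}\big)
\end{align*}
is a sum of nonnegative terms. Hence $L(\bs{w})\geq(1-\eta_M)^2L_*+\|P\|^2$, which gives
\begin{align*}
\|P\|^2\leq L(\bs{w})-L_*+2\eta_ML_*.
\end{align*}
If $\theta\leq1/(3M)$ and $i\geq R$, then \eqref{eq:q} yields
\begin{align*}
g_{\tilde{\bs{v}}_i}(\theta)\leq\frac{M^2\theta^2}{2}=\frac{q(3M\theta)}{18}\leq\frac{q(i\theta)}{18}\leq\frac{g_i(\theta)}2.
\end{align*}
So $h_R\leq2P$ at these frequencies. At the others, $h_R\leq3R^{-1/2}g_{\bs{w}}$. Thus $\|h_R\|^2\leq4\|P\|^2+9L(\bs{w})/R$. The claim follows because $\eta_M\leq CR^{-1/3}$ by Proposition~\ref{prop:const}.
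\end{proof}
\end{lemma}

\begin{lemma}\label{lem:round}
Let $n\geq1$ be an integer, $M\leq\min(K,n^4)$ and $\bs{w}\in\W_M$. There is a random $11n$-sparse window $\hat{\bs{w}}\in\W_M$ with
\begin{align*}
\mathbb{E}L(\hat{\bs{w}})-L_*\leq C\big(L(\bs{w})-L_*\big)+Cn^{-3}L_*.
\end{align*}
\begin{proof}
Let $\bs{w}=\sum_ip_i\bs{v}_i$. We keep the terms with $i<n$. The other indices lie in the blocks $[T_l,2T_l)$, where $T_l=2^ln$ and $0\leq l\leq3\log_2n$. Let $\mu_l$ be the $\bs{p}$-mass of block $l$. Sets of zero mass are ignored.

Divide block $l$ into $n_l=\lceil n/(l+1)^2\rceil$ intervals of length $T_l/n_l$. Split the mass $\mu$ of each interval into $\lceil n_l\mu/\mu_l\rceil$ equal portions. Assign each portion, independently, to an index drawn from $\bs{p}$ conditioned on its interval. The resulting window satisfies $\mathbb{E}\hat{\bs{w}}=\bs{w}$. Block $l$ has at most $2n_l$ portions, each of mass at most $\mu_l/n_l$. So the number of rectangles is at most
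\begin{align*}
n+\pi^2n/3+2(3\log_2n+1)\leq11n.
\end{align*}

If $k$ and $k+1$ lie in block $l$, then
\begin{align*}
|g_{k+1}-g_k|=\frac{|1-\cos((k+1)\theta)-g_k|}{k+1}\leq\frac{8q(T_l\theta)}{T_l},
\end{align*}
since $1-\cos((k+1)\theta)$ and $g_k$ both lie in $[0,2q(2T_l\theta)]$. For $i,j$ in the same interval, it follows that
\begin{align*}
|g_i-g_j|\leq D_l:=\frac{8q(T_l\theta)}{n_l}\min\Big(1,\frac1{2^l\theta}\Big).
\end{align*}
Indeed, if $2^l\theta\leq1$, we sum the increments. Otherwise $q(T_l\theta)=1$, and \eqref{eq:env} gives $|g_i-g_j|\leq2\pi/(T_l\theta)\leq D_l$, because $n_l\leq n$.

By \eqref{eq:q}, $\mu_lD_l\leq56\,h_{2^l}/n_l$. Independence now gives
\begin{align*}
\operatorname{Var}g_{\hat{\bs{w}}}(\theta)\leq\sum_l\frac{\mu_l^2D_l^2}{n_l}\leq\frac{56^2}{n^3}\sum_l(l+1)^6h_{2^l}(\theta)^2.
\end{align*}
We sum against the spectrum and apply Lemma~\ref{lem:low}. With $\Delta=L(\bs{w})-L_*$, this yields
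\begin{align*}
\mathbb{E}L(\hat{\bs{w}})-L(\bs{w})\leq\frac C{n^3}\sum_l(l+1)^6\big(\Delta+2^{-l/3}L_*\big).
\end{align*}
Both $n^{-3}\sum_{l\leq3\log_2n}(l+1)^6$ and $\sum_{l\geq0}(l+1)^62^{-l/3}$ are bounded by absolute constants, which proves the claim.
\end{proof}
\end{lemma}

\subsection{The Worst-Case Rate}

The matching lower bound uses the spectrum of a conditional autoregression \cite{besag} with triangular weights.

\begin{theorem}\label{thm:sparse}
For every $s\geq1$,
\begin{align*}
1+\frac1{800s^3}\leq\sigma_s\leq1+\frac C{s^3}.
\end{align*}
\begin{proof}
For $s<11$, the upper bound follows from $\sigma_s\leq\rho_1=4$. Otherwise, let $n=\lfloor s/11\rfloor$ and $M=\min(K,n^4)$. Theorem~\ref{thm:short} gives $L_M\leq(1+Cn^{-3})L_*$. We apply Lemma~\ref{lem:round} to an optimal window in $\W_M$, and choose an outcome whose loss is at most the expectation.

For the lower bound, let $K=4s$ and define $\bs{w}^\circ\in\W_K$ by
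\begin{align*}
w^\circ_k=\frac{K+1-|k|}{K(K+1)},\qquad1\leq|k|\leq K.
\end{align*}
Write $g^\circ=g_{\bs{w}^\circ}$, and take a signal with $S_j=2/(Ng^\circ(\theta_j))$. Every $\bs{w}\in\W_K$ satisfies
\begin{align*}
\langle g_{\bs{w}},g^\circ\rangle=\frac1N\sum_{j=0}^{N-1}g_{\bs{w}}(\theta_j)=1.
\end{align*}
Hence $L(\bs{w})=1+\|g_{\bs{w}}-g^\circ\|^2$ and $L_*=1$. From $g^\circ\leq2$ and Parseval's identity,
\begin{align*}
L(\bs{w})\geq1+\sum_{k=1}^K(w_k-w_k^\circ)^2.
\end{align*}
If $\bs{w}$ is $s$-sparse, then $w_{2m-1}=w_{2m}$ for at least $s$ of the indices $m=1,\dots,2s$. Each such pair contributes at least $\frac12(K(K+1))^{-2}\geq1/(800s^4)$ to the sum.
\end{proof}
\end{theorem}

The same construction works for every $K$, and its unique optimum $\bs{w}^\circ$ uses all $K$ rectangles. Thus no point can be discarded in general if zero error is required.

\section{Computing the Window}

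Finally, we solve the reduced problem. We exploit nonnegativity through a diagonal scaling, as in \cite{nnls}. We also use the accelerated projected gradient method \cite{fista}. For a convex function with $\Lambda$-Lipschitz gradient on a closed convex set, its error after $t$ steps is at most $2\Lambda\|\bs{x}_0-\bs{x}_*\|_2^2/t^2$, where $\bs{x}_0$ is the initial point and $\bs{x}_*$ is a minimizer. Operations are counted in real arithmetic with square roots.

\begin{theorem}\label{thm:alg}
For $0<\varepsilon\leq1/2$, a window $\bs{w}\in\W_M$ with $M=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $L(\bs{w})\leq(1+\varepsilon)L_*$ can be computed deterministically in
\begin{align*}
O\big(N\log(1/\varepsilon)+\varepsilon^{-2}\log^{5/2}(1/\varepsilon)\big)
\end{align*}
operations. Within the same bounds, a randomized algorithm returns a window that is also $O(\varepsilon^{-1/3})$-sparse and has expected loss at most $(1+\varepsilon)L_*$.
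\begin{proof}
Let $M=\min(K,\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil)$, so that $L_M\leq(1+\varepsilon/3)L_*$ by Theorem~\ref{thm:short}. With $r_k=\sum_ny_ny_{n+k}$, the loss on $\W_M$ is $\bs{p}^T\bs{Q}\bs{p}$, where $Q_{ij}=\langle g_i,g_j\rangle>0$ equals
\begin{align*}
\frac1{ij}\sum_{k=1}^i\sum_{m=1}^j\Big(r_0-r_k-r_m+\frac{r_{k-m}+r_{k+m}}2\Big).
\end{align*}
Fast Fourier transforms on blocks of length $O(M)$ give $r_0,\dots,r_{2M}$ in $O(N\log2M)$ operations. Cumulative sums give the diagonal of $\bs{Q}$ in $O(M^2)$ operations. A product with $\bs{Q}$ costs $O(M\log2M)$, since it reduces to cumulative sums, diagonal scalings, and Toeplitz and Hankel products.

Substitute $x_i=p_i\sqrt{Q_{ii}}$. The matrix of the new quadratic form is positive semidefinite with unit diagonal, so we may take $\Lambda=2M$. Its entries are nonnegative, so $\|\bs{x}\|_2^2$ is at most the loss at every feasible $\bs{x}$. We start from the window $\bs{v}_1$. Since $\bs{x}_0$ and $\bs{x}_*$ are nonnegative and $\rho_1=4$,
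\begin{align*}
\|\bs{x}_0-\bs{x}_*\|_2^2\leq L_1+L_M\leq5L_M.
\end{align*}
After $\lceil\sqrt{60M/\varepsilon}\rceil$ steps, the loss is at most $(1+\varepsilon/3)L_M\leq(1+\varepsilon)L_*$. Each projection onto the scaled simplex costs $O(M\log2M)$ by sorting. The total is
\begin{align*}
O\big(N\log2M+M^2+M^{3/2}\varepsilon^{-1/2}\log2M\big),
\end{align*}
which is within the stated bound.

For the sparse version, we run this procedure with a sufficiently small constant multiple of $\varepsilon$. We then apply Lemma~\ref{lem:round} with $n=\lceil C\varepsilon^{-1/3}\rceil$, where $C$ is large enough to give both $n^4\geq M$ and the required expected loss. The sampling takes $O(M+n\log2M)$ operations.
\end{proof}
\end{theorem}

Thus, up to a factor $1+\varepsilon$ in the loss, the projection problem of \cite{source} reduces to one whose size depends only on $\varepsilon$. By Theorems~\ref{thm:short} and \ref{thm:sparse}, neither the order of the length nor the order of the sparsity in Theorem~\ref{thm:alg} can be improved.

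\end{document}
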